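# Sparse Cutting-planes Match Rounds of Split Cuts on Sparse Packing and Covering MILPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by discarding dense split cuts for mixed integer linear programs (MILPs) with sparse formulations. Consider a packing MILP, or a covering MILP without upper bounds, partitioned into blocks whose interaction graph has maximum degree $\Delta$. We prove that the valid inequalities supported on $Ct$ blocks give, up to relative error $\epsilon$, a bound at least as strong as $t$ rounds of all split cuts. The constant $C$ depends only on $\Delta$ and $\epsilon$. It does not depend on the data, the dimension or the block sizes. The linear dependence on $t$ is optimal. For 0/1 packing problems with boundedly many nonzeros in each row and column, it follows that split rank and cut support are the same resource, up to a constant factor and the error $\epsilon$. We also give an additive version for matrices of arbitrary sign, when the variables are bounded and the rows may be violated at a penalty. The main tool is a new online clustering theorem for graphs of bounded degree.

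## 1 Introduction

### 1.1 Motivation and goal

MILP solvers favor sparse cutting-planes, because dense rows slow down the linear programs solved during branch-and-bound. How much this costs in the quality of the bound is a basic question of cut selection [9].

Dey, Molinaro and Wang studied it for general polytopes [10] and then for sparse formulations [11]. In [11] they describe a constraint matrix by an *interaction graph* on blocks of variables or rows. They compare the bound given by sparse cuts with the integer optimum, and for packing and covering they bound the ratio by chromatic-type parameters of this graph.

Sparsity alone cannot bring that ratio close to 1. There are instances of bounded degree on which cuts involving a constant fraction of all the variables leave a constant gap (see Section 4.3.3). But the integer hull is not what a solver gives up when it rejects dense cuts. It gives up the dense members of the families that it can generate. The main general-purpose families, namely Gomory mixed integer, mixed integer rounding, Chvátal–Gomory and lift-and-project cuts, all consist of *split cuts* [8], and even one round of split cuts is strong in practice [3]. This leads to the following question.

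> On a sparse MILP, can several rounds of dense split cuts prove a substantially better bound than sparse cuts can?

We show that for packing and covering problems of bounded degree the answer is no, on every instance.

### 1.2 The nature of the results

We use the interaction graphs and sparse closures of [11]. In particular, once a support is allowed, all valid inequalities on it are added.

1. For packing problems, and for covering problems without upper bounds, cuts on $O_{\Delta,\epsilon}(t)$ blocks match $t$ rounds of split cuts up to relative error $\epsilon$. Variables may be integer or continuous. Nothing is assumed about the graph except its maximum degree $\Delta$, so it may be an expander.
2. For arbitrary matrices with bounded variables and penalized rows, the same holds with an additive error.
3. The support must grow linearly in $t$. Already for one round, it must grow exponentially in $1/\epsilon$ and must depend on $\Delta$.

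Fukasawa, Poirrier and Yang [13] observed computationally that sparse disjunctions recover much of the strength of the split closure. Poirrier and Yu [16] proved that a split cut from a vector $\pi$ has depth at most $1/\|\pi\|_2$ in a full-dimensional polyhedron. That result restricts the disjunction, but not the support of the cut. Indeed, a disjunction on one variable can give a cut that no sparse cuts approximate (Theorem 7).

Read backwards, our theorems turn any gap for sparse cuts on an instance of bounded degree into a lower bound on split rank. The general lower bounds of Bodur, Del Pia, Dey and Molinaro [5] are logarithmic in the integrality gap. Stronger bounds were proved for particular problems. For vertex cover, Arora, Bollobás, Lovász and Tourlakis [1] treat sparse inequalities and Lovász–Schrijver rounds by separate arguments, and Schoenebeck, Trevisan and Tulsiani [17] reach a linear number of such rounds. Singh and Talwar [18] prove gaps for Chvátal–Gomory rounds. These works construct special instances. We know of no earlier comparison of the two resources that holds on every instance of bounded degree.

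Our proofs use the protection arguments of [6, 7]. The idea that a small amount of slack defeats a dense disjunction also appears in [6, 16, 18]. The main difficulty lies elsewhere. A point of a sparse closure is the mean of a distribution on integer solutions on each small set, but these distributions need not agree with one another. Meanwhile, successive rounds of cuts examine the point adaptively. We resolve this by an online clustering theorem, which may be of independent interest.

Section 2 gives the definitions and the results. Section 3 has concluding remarks, and Section 4 contains all proofs.

## 2 Main results

### 2.1 Notation and basic definitions

All data are rational, and $\mathcal L\subseteq[n]$ indexes the integer variables. We write $P$ for the feasible set of a MILP, $P^I$ for its convex hull and $P^{LP}$ for its linear relaxation. In a graph, $N[v]$ consists of $v$ and its neighbors.

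**Definition 1 (Interaction graphs [11]).** Let $A$ be the constraint matrix.

1. Given a partition of the columns into blocks, the *packing interaction graph* has one vertex per block. Two blocks are adjacent if some row has nonzero entries in both. We let $U_v$ be the set of variables in block $v$.
2. Given a partition of the rows into blocks, let $U_v$ be the set of variables appearing in the rows of block $v$. The *covering interaction graph* has one vertex per block, and distinct blocks $u,v$ are adjacent if $U_u\cap U_v\ne\emptyset$.

For a set $S$ of blocks, put $U_S=\bigcup_{v\in S}U_v$.

**Definition 2 ($k$-sparse closure).** The set $P^{[k]}$ is obtained by adding to $P^{LP}$ every inequality valid for $P^I$ whose support lies in $U_S$ for some set $S$ of at most $k$ blocks. The optimal value over $P^{[k]}$ is $z^{[k]}$.

**Definition 3 (Split closures [8]).** For a polyhedron $K$, let
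$$\mathcal S(K)=\bigcap_{\pi,\pi_0}\operatorname{conv}\{x\in K \mid \pi^Tx\le\pi_0\ \text{ or }\ \pi^Tx\ge\pi_0+1\},$$
where $\pi_0\in\mathbb Z$ and $\pi\in\mathbb Z^n$ is supported on $\mathcal L$. Put $\mathcal S^0=P^{LP}$ and $\mathcal S^{t}=\mathcal S(\mathcal S^{t-1})$. The optimal value over $\mathcal S^t$ is $z^{\mathrm{split},t}$.

Throughout, $\Delta\ge1$ and $t\ge 1$ are integers and $\epsilon\in(0,1)$. We write
$$C=C(\Delta,\epsilon)=\exp\big(O(\Delta^8/\epsilon^3)\big)$$
for the integer fixed in Section 4.2.

### 2.2 Packing problems

Consider
$$\text{(P)}\qquad \max\{c^Tx \mid Ax\le b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},\qquad A,b,c\ge0.$$

**Theorem 4.** *Suppose the packing interaction graph of (P) has maximum degree at most $\Delta$. Then*
$$(1-\epsilon)P^{[Ct]}\subseteq\mathcal S^t,\qquad\text{and hence}\qquad (1-\epsilon)\,z^{[Ct]}\le z^{\mathrm{split},t}.$$

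If $A$ has at most $r$ nonzeros per row and $s$ per column, we may take single variables as blocks and $\Delta=rs$. Every fixed number of rounds of split cuts is then matched by cuts with a constant number of nonzeros.

For 0/1 problems there is a converse, and the sparse cuts can themselves be derived as split cuts.

**Corollary 5 (Rank and support).** *Suppose all variables of (P) are integer, the rows include $x\le\mathbf 1$, the blocks are single variables, and the maximum degree is at most $\Delta$. Then*
$$z^{\mathrm{split},t}\le z^{[t]}\qquad\text{and}\qquad(1-\epsilon)\,z^{[Ct]}\le z^{\mathrm{split},t}.$$
*Moreover, each cut defining $P^{[Ct]}$ follows from at most $Ct$ rounds of lift-and-project cuts that have at most $Ct$ nonzeros each.*

The freedom to use large blocks is useful in stochastic programming. There a first stage variable interacts with every scenario, so it has large degree when the blocks are single variables.

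**Corollary 6 (Two-stage stochastic problems).** *Consider the deterministic equivalent of a two-stage packing problem with binary first stage. Suppose all scenarios have the same pattern of nonzeros, and the one-scenario problem has maximum degree at most $\Delta$ with single variables as blocks. Let $k=Ct$. Let $z^*$ be the bound after adding all valid cuts that involve at most $k$ first stage variables, at most $2^k$ scenarios, and at most $k$ variables of each scenario. Then $(1-\epsilon)z^*\le z^{\mathrm{split},t}$.*

These supports are independent of the number of scenarios and of the dimensions of both stages. We next show that the form of Theorem 4 is the right one.

**Theorem 7 (Tightness).** *In both statements the blocks are single variables.*

1. *There are constants $\Delta_0,\epsilon_0,c_0>0$ such that, for infinitely many $t$, some 0/1 packing problem of maximum degree at most $\Delta_0$ has $(1-\epsilon_0)z^{[k]}>z^{\mathrm{split},t}$ for all $k\le c_0t$.*
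2. *For all integers $D\ge2$ and $h\ge1$, some packing problem with one integer variable and maximum degree at most $2D$ has $z^{\mathrm{split},1}\le h$, while $z^{[k]}=h+\frac14$ for all $k\le D^h/2$.*

By part 2, for $\Delta\geq4$ and small $\epsilon$, any admissible constant $C$ is at least $\Delta^{\Omega(1/\epsilon)}$. Taking $h=1$ shows that the degree assumption cannot be dropped.

### 2.3 Covering problems

Consider
$$\text{(C)}\qquad \min\{c^Tx \mid Ax\ge b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},\qquad A,b,c\ge0.$$
As in [11], the blocks are now sets of rows.

**Theorem 8.** *Suppose the covering interaction graph of (C) has maximum degree at most $\Delta$. Then*
$$(1+\epsilon)P^{[Ct]}\subseteq\mathcal S^t,\qquad\text{and hence}\qquad (1+\epsilon)\,z^{[Ct]}\ge z^{\mathrm{split},t}.$$

### 2.4 Problems with an arbitrary matrix and penalized rows

Now let $A,b,c$ have arbitrary signs, let $d,u\ge0$, and consider
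$$\text{(G)}\qquad \min\{c^Tx+d^Ts \mid Ax-s\le b,\ 0\le x\le u,\ s\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\}.$$
Partition the columns of $A$ into blocks. Put each continuous variable $s_i$ in a block that meets row $i$, or in any block if the row is zero. This does not change the packing interaction graph. Let $r_i=\sum_j|A_{ij}|u_j$ be the range of row $i$ over the box.

**Theorem 9.** *If the packing interaction graph of $A$ has maximum degree at most $\Delta$, then (G) satisfies*
$$z^{[Ct]}\ \ge\ z^{\mathrm{split},t}-\epsilon\Big(\sum_j|c_j|u_j+2\sum_i d_ir_i\Big).$$

### 2.5 Online clustering

Theorems 4, 8 and 9 rest on the following game, played on a known finite graph. A *requester* names $R$ vertices, one at a time. After each request, an algorithm opens zero or more *clusters*, so that the requested vertex belongs to a cluster. Clusters are pairwise disjoint vertex sets and are never changed once opened. The requester sees them and may adapt.

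At any moment, a vertex $v$ is

- *untouched* if no cluster meets $N[v]$;
- *inner* if one cluster contains $N[v]$;
- *broken* otherwise.

Inner vertices stay inner and broken vertices stay broken. A requested vertex is no longer untouched.

**Theorem 10.** *For every $\Delta\ge1$ and $\delta\in(0,1)$ there is an integer $C_0=\exp(O(\Delta^5/\delta^3))$ with the following property. For every graph of maximum degree at most $\Delta$ and every $R\geq1$, there is a randomized algorithm that uses clusters of size at most $C_0R$ and satisfies*
$$\Pr[v\text{ is broken at the end}]\le\delta$$
*for every vertex $v$ and every requester.*

Carving out a ball of random radius around each request, as in [4, 15], uses radii of order $\delta^{-1}\log(R/\delta)$. It bounds the cluster size only by a power of $R$ whose exponent depends on $\Delta$ and $\delta$. The content of Theorem 10 is the linear bound.

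## 3 Conclusions

On packing and covering problems of bounded degree, whatever $t$ rounds of split cuts can prove is proved, up to a small relative error, by cuts on $O(t)$ blocks. When sparse cuts leave a large gap on such an instance, a few rounds of dense split cuts leave it as well.

The results concern closures and do not give a separation routine. The constant $C$ is very large, and its true order lies between $\Delta^{\Omega(1/\epsilon)}$ and $\exp(O(\Delta^8/\epsilon^3))$. We make no claim for hard constraints with coefficients of mixed sign.

## 4 Proofs

### 4.1 Proof of Theorem 10

The algorithm will track the probability that each vertex is the one the requester wants to break. It clusters a vertex at a rate proportional to the information it is gaining about that vertex. The key fact is that neighboring vertices gain nearly the same information at the same times.

#### 4.1.1 The algorithm

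There are finitely many deterministic algorithms, and finitely many pairs consisting of a vertex and a deterministic requester. By the minimax theorem, it suffices to fix a distribution on such pairs $(J,T)$ and find a randomized algorithm, which may depend on the distribution, with $\Pr[J\text{ is broken}]\le\delta$.

**Reading requests slowly.** Given all that it has read so far, the algorithm knows the conditional law $\nu$ of the next request. It partitions $[0,1)$ into intervals of lengths $\nu(v)$. On receiving $v$, it draws a uniform point from the interval of $v$. It then reads binary digits of this point until they determine the interval, which almost surely takes finitely many digits. Given the past, the point is uniform on $[0,1)$, so each digit is a fair coin. This device is arithmetic coding; the idea of revealing information gradually is familiar from stochastic localization [12].

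Write the digits read during the whole game as signs $\xi_1,\xi_2,\ldots\in\{\pm1\}$. After the game ends, continue with independent signs. Before each digit $\xi_s$, the algorithm draws an independent uniform number $\zeta_s\in[0,1]$. Let $\mathcal F_s$ be generated by $\xi_1,\zeta_1,\dots,\xi_s,\zeta_s$. Put $M=2\Delta$ and
$$p_s(v)=\Pr[J=v\mid\mathcal F_s],\qquad q_s(u)=\sum_vM^{-\operatorname{dist}(u,v)}p_s(v).$$
At most $\Delta^i$ vertices lie at distance $i$ from a given vertex. Therefore
$$\sum_uq_s(u)\le2,\qquad \sum_{v\in N[u]}p_s(v)\le Mq_s(u),\qquad q_s(u)\le Mq_s(w)\ \text{ for adjacent }u,w. \tag{1}$$
Each $q_s(u)$ is a nonnegative martingale, and $\zeta_{s+1}$ carries no information about $J$. So
$$q_{s+1}(u)=q_s(u)\big(1+\xi_{s+1}\beta_s(u)\big)$$
for an $\mathcal F_s$-measurable $\beta_s(u)\in[-1,1]$. We take $\beta_s(u)=0$ when $q_s(u)=0$.

**Parameters.** Let
$$\lambda=\Big(\frac{\delta}{96\Delta^2}\Big)^2,\qquad L=\frac{8M}{\lambda\delta},\qquad\theta_0=\frac{\delta}{8MRe^{L+1}}.$$
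Consider the candidates $\theta=\theta_0M^{-2i}$ for $0\le i<\lceil4/\delta\rceil$. Their intervals $[\theta/M,M\theta)$ are disjoint. We can thus choose one with
$$\Pr\big[\theta/M\le q_0(J)<M\theta\big]\le\delta/4. \tag{2}$$
Define
$$h_s(u)=\lambda\,\beta_s(u)^2\,\mathbf 1[q_s(u)\ge\theta].$$

**Rules.** Empty clusters are ignored.

- **(R0)** At the start of the first response, open $\{u \mid q_0(u)\ge\theta\}$.
- **(R1)** Just before reading $\xi_{s+1}$, open the set of all unclustered $u$ with $h_s(u)>\zeta_{s+1}$.
- **(R2)** When a request has been completely read and is still unclustered, open it as a singleton.

By (1), every cluster has size at most $2/\theta\le R\exp(O(\Delta^5/\delta^3))$. It remains to bound the probability that $J$ is broken.

#### 4.1.2 Four estimates

Let $I_s(u)$ indicate that $u$ is unclustered just before (R1) is applied with $\zeta_{s+1}$. This variable is $\mathcal F_s$-measurable. Define
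$$\Phi(q)=q\ln\frac{q}{2\theta}-q+2\theta\quad(q\ge2\theta),\qquad\Phi(q)=0\quad(0\le q<2\theta).$$
Let $X(u)=\Phi(q_s(u))$ if $u$ is clustered by (R2) when exactly $s$ digits have been read. Let $X(u)=0$ if (R2) never clusters $u$.

**Lemma 11.** *For every vertex $u$ and every neighbor $w$ of $u$:*

*(a)* $\ \mathbb E\sum_sI_s(u)q_s(u)h_s(u)\le q_0(u)$;

*(b)* $\ \mathbb E\sum_s\sqrt{q_s(u)q_s(w)}\,(\beta_s(u)-\beta_s(w))^2\le8\,(q_0(u)+q_0(w))$;

*(c)* $\ \mathbb E\sum_sq_s(u)\beta_s(u)^2\,\mathbf 1[\theta\le q_s(u)<M\theta]\le4Mq_0(u)$;

*(d)* $\ \mathbb E X(u)\le q_0(u)/\lambda$.

*Proof.* (a) Since $\zeta_{s+1}$ is independent of $J$ and $\mathcal F_s$, the left side equals
$$\sum_vM^{-\operatorname{dist}(u,v)}\Pr[J=v\text{ and (R1) clusters }u],$$
which is at most $q_0(u)$.

(b) For $a,b\in[-1,1]$ and a fair sign $\xi$,
$$1-\mathbb E\sqrt{(1+\xi a)(1+\xi b)}=\tfrac12\,\mathbb E\big(\sqrt{1+\xi a}-\sqrt{1+\xi b}\big)^2\ge\frac{(a-b)^2}{16}.$$
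So $\sqrt{q_s(u)q_s(w)}$ is a nonnegative supermartingale, and its expected decrease in step $s$ is at least $1/16$ of the corresponding summand. Its initial value is at most $(q_0(u)+q_0(w))/2$.

(c) Let $\psi(q)=q-q^2/(4M\theta)$ for $q\le2M\theta$, and $\psi(q)=M\theta$ for larger $q$. This function is concave and satisfies $0\le\psi(q)\le q$. Hence $\psi(q_s(u))$ is a nonnegative supermartingale that starts at most at $q_0(u)$. If $\theta\le q_s(u)<M\theta$, then $q_{s+1}(u)\le2M\theta$, and the expected decrease is
$$\frac{q_s(u)^2\beta_s(u)^2}{4M\theta}\ge \frac{q_s(u)\beta_s(u)^2}{4M}.$$
Summing over $s$ proves the claim.

(d) The function $q\ln q-\Phi(q)$ is convex. Together with $\ln(1+a)\le a$, this gives
$$\mathbb E\,\Phi(q(1+\xi\beta))-\Phi(q)\le q\,\mathbb E\big[(1+\xi\beta)\ln(1+\xi\beta)\big]\le q\beta^2.$$
When $q<\theta$, the left side is zero.

Consider the process $\Phi(q_s(u))$, frozen when (R2) clusters $u$ and set to zero when (R0) or (R1) clusters $u$. It is nonnegative, and it starts at zero because of (R0). Its expected increase in step $s$ is at most $I_s(u)q_s(u)h_s(u)/\lambda$. Now apply (a) and Fatou's lemma. ∎

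#### 4.1.3 The probability of breaking $J$

The vertex $J$ is broken exactly when the first cluster that meets $N[J]$ does not contain it. We distinguish the rule that opened this cluster.

**Rule (R0).** The threshold $\theta$ separates $q_0(J)$ from the value at a neighbor. By (1), we have $\theta/M\le q_0(J)<M\theta$. By (2), this has probability at most $\delta/4$.

**Rule (R1).** There is an edge $uw$ containing $J$ whose ends are both unclustered, and exactly one end enters the cluster. By (1), the probability is at most
$$M\sum_{uw}\mathbb E\sum_sI_s(u)I_s(w)\min\{q_s(u),q_s(w)\}\,|h_s(u)-h_s(w)|. \tag{3}$$
Dropping the index $s$, we claim that
$$|h(u)-h(w)|\le\sqrt\lambda\,(h(u)+h(w))+\frac{\sqrt\lambda}{2}(\beta(u)-\beta(w))^2+\lambda\sum_{v\in\{u,w\}}\beta(v)^2\,\mathbf 1[\theta\le q(v)<M\theta].$$
If $q(u),q(w)\ge\theta$, this follows from $|a^2-b^2|\le\sqrt\lambda(a^2+b^2)+(a-b)^2/(2\sqrt\lambda)$. If exactly one of them is at least $\theta$, then it is below $M\theta$ by (1), and the last term suffices. If neither is, the left side is zero.

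Apply Lemma 11(a), (b) and (c) to the three terms. Since $4M\lambda\le\sqrt\lambda$, the quantity (3) is at most
$$M\big(5\sqrt\lambda+4M\lambda\big)\sum_{uw}\big(q_0(u)+q_0(w)\big)\le M\cdot6\sqrt\lambda\cdot2\Delta=\delta/4.$$

**Rule (R2).** If $\{u\}$ is opened after $s$ digits, then $J\in N[u]$ with conditional probability at most $Mq_s(u)$. Every $q\ge0$ satisfies $q\le2\theta e^{L+1}+\Phi(q)/L$, and (R2) is used at most $R$ times. By Lemma 11(d), the total probability is at most
$$M\Big(2R\theta e^{L+1}+\frac1L\sum_u\mathbb EX(u)\Big)\le\frac\delta4+\frac{2M}{\lambda L}=\frac\delta2.$$

The three bounds add up to $\delta$. This proves Theorem 10. ∎

### 4.2 Tools common to packing and covering

Fix
$$\gamma=\frac\epsilon4,\qquad\delta=\frac\gamma\Delta,\qquad\eta=\frac{\gamma}{3(\Delta+1)},\qquad R=t\Big\lceil\frac{6(\Delta+1)^2}{\gamma^2}\Big\rceil.$$
Let $k=C_0(\Delta,\delta)R$, and define $C$ by $k=Ct$. All random vectors below have finite support.

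Apply Theorem 10 to the interaction graph. We may assume that the law of each response depends only on the history $H$ of requests and clusters: replace it by its conditional law given that history. Let $\rho_v(H)$ be the largest probability with which a requester can make $v$ end up broken, starting from $H$ and using the remaining requests. Then
$$\rho_v(\emptyset)\le\delta,\qquad\rho_v=0\text{ if $v$ is inner},\qquad\rho_v=1\text{ if $v$ is broken},\qquad\mathbb E\rho_v(H')\le\rho_v(H). \tag{4}$$
Here $H'$ is the history after any one further request within the budget $R$.

**Observation 12 (Samples; cf. [11]).** *Let $x\in P^{[k]}$ and $|S|\le k$. There is a random vector $Y\ge0$, supported on $U_S$ and integral on $\mathcal L$, with $\mathbb EY=x$ on $U_S$. For (P) it is always feasible. For (C) it always satisfies the rows of $S$.*

Indeed, the restriction of $x$ to $U_S$ lies in the projection of the polyhedron $P^I$. Write it as an average of projections of feasible points, and fill in the other coordinates with zeros. We call $Y$ a *sample* for $S$.

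**Observation 13.** *Let $\varphi$ be an affine map that sends the linear relaxation of one MILP into that of another. Suppose each integer coordinate of $\varphi(x)$ is an affine function, with integer coefficients, of the integer coordinates of $x$. Then $\varphi$ sends the $t$-th split closure into the $t$-th split closure.*

Every split disjunction pulls back to a split disjunction, so this follows by induction on $t$. Apply it to the maps that zero a coordinate, and to translations by unit vectors. By convexity, $\mathcal S^t$ is closed downwards in $\mathbb R^n_+$ for (P), and closed upwards for (C); compare [5].

The next lemma reduces membership in $\mathcal S^t$ to an operation that does not mention disjunctions. Suppose we have *states* of levels $0,\dots,t$. Each state has

- a point $w\in P^{LP}$;
- a set $O\subseteq\mathcal L$ of *open* variables, with $w_j\in\mathbb Z$ for all $j\in\mathcal L\setminus O$;
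- weights $a_j\ge0$ for $j\in O$, with $a_j=w_j$ in the packing case.

For $F\subseteq O$, let $\mu(F)=\sum_{j\in F}\min\{a_j,1\}$. Let $a_F$ be the vector that equals $a$ on $F$ and zero elsewhere. To *settle* $F$ is to give a random state of the next level, with point $w'$ and open set $O'\subseteq O\setminus F$, such that
$$\mathbb Ew'\ge w+\gamma a_F\ \text{ for (P)},\qquad\qquad\mathbb Ew'\le w-\gamma a_F\ \text{ for (C)}. \tag{5}$$

**Lemma 14.** *Suppose that, in every state of level below $t$, every $F\subseteq O$ with $\mu(F)\le2/\gamma$ can be settled. Then the point of every state of level $\ell$ lies in $\mathcal S^{t-\ell}$.*

*Proof.* We use downward induction on $\ell$; the case $\ell=t$ is given. Put $K=\mathcal S^{t-\ell-1}$. Fix a split $(\pi,\pi_0)$ and let $F_0=O\cap\operatorname{supp}\pi$. We must write $w$ as an average of points of $K$ that satisfy the disjunction.

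Suppose first that $\mu(F_0)\le1/\gamma$, and settle $F_0$. Every outcome $w'$ lies in $K$ and is integral on $\operatorname{supp}\pi$. For (P), set each coordinate to zero with a suitable independent probability. For (C), add to each coordinate an independent nonnegative integer with a suitable mean. By (5), we can make the mean exactly $w$. The resulting points remain in $K$ and remain integral on $\operatorname{supp}\pi$.

Otherwise, choose $F\subseteq F_0$ with $1/\gamma\le\mu(F)\le2/\gamma$ and settle it. Then $\mathbb Ew'\in K$. Let $\bar a_j=\operatorname{sign}(\pi_j)a_j$ on $F$, and $\bar a_j=0$ elsewhere. By (5) and the monotonicity of $K$, both points $w\pm\gamma\bar a$ lie in $K$, and hence so does $w$. Also $\pi^T(\gamma\bar a)\ge\gamma\mu(F)\ge1$. Thus, if $w$ violates the disjunction, both points $w\pm\gamma\bar a$ satisfy it. ∎

### 4.3 Proofs for packing problems

#### 4.3.1 Proof of Theorem 4

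Fix $x\in P^{[k]}$. Whenever a cluster $S$ is opened, draw a fresh sample $Y^S$. For $j\in U_v$, define
$$y_j=\begin{cases}(1-\rho_v(H))\,x_j&\text{if $v$ is untouched},\\ Y^S_j&\text{if $v$ is inner and lies in the cluster $S$},\\0&\text{if $v$ is broken}.\end{cases}$$

The point $y$ lies in $P^{LP}$. Indeed, the blocks that meet a given row form a clique. If one of them is inner in $S$, then all lie in $S$, and $y\le Y^S$ on the row. Otherwise $y\le x$ on the row.

A request cannot decrease $y$ in expectation. To see this, let $v$ be untouched before the request and let $j\in U_v$. Given the new history $H'$, the mean of the new value $y'_j$ is $(1-\rho_v(H'))x_j$ in all three cases, so (4) applies. The other coordinates do not change.

We cannot afford a request for every variable of small value. Such variables will be rounded by a lottery instead.

**States.** Besides $H$ and the samples, a state records a set $Z$ of *fixed* variables and a set $W\subseteq Z\cap\mathcal L$ of *winners*. For each block it records a multiplier $\alpha_v$ and a load $\kappa_v$. Initially $H,Z,W$ are empty, $\alpha_v=1-2\gamma$ and $\kappa_v=0$. The states of level $\ell$ are those reached by $\ell$ of the settling steps described below.

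A variable is *live* if it is not fixed and its block is untouched. The open variables are the live integer variables. For $j\in U_v$, put
$$w_j=\begin{cases}1&\text{if } j\in W,\\0&\text{if } j\in Z\setminus W,\\\alpha_vy_j&\text{if $j$ is live},\\y_j&\text{otherwise}.\end{cases}$$
Then $w$ is integral on $\mathcal L\setminus O$.

**Settling $F$.** Let $\mu_v=\mu(F\cap U_v)$, and add $\mu_v$ to $\kappa_v$. Call a block that meets $F$ *light* if its new load is at most $\eta$, and *heavy* otherwise.

1. Each light block $v$ independently nominates at most one variable. It chooses $j\in F\cap U_v$ with probability $3w_j$. These probabilities sum to $3\mu_v\le3\eta$.
2. A nominated variable becomes a winner if no adjacent block makes a nomination.
3. Add to $Z$ all variables of $F$ in light blocks. For each nominating block $v$, also add all variables of $U_{N[v]}$.
4. Divide each $\alpha_v$ by $\sigma_v=\prod(1-3\mu_u)$, where the product is over the light blocks $u\in N[v]$.
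5. Request every heavy block.

Afterwards no variable of $F$ is live, and no variable has become live.

**The request budget.** A block is requested at most once, and only when its load exceeds $\eta$. The total load over $t$ steps is at most $2t/\gamma$. So there are at most $2t/(\gamma\eta)\le R$ requests.

**The multipliers.** For each block $u$, the values $\mu_u$ over the steps in which $u$ is light sum to at most $\eta$. The product of $\sigma_v$ over all steps is therefore at least $1-3(\Delta+1)\eta=1-\gamma$. Hence, always,
$$\alpha_v\le\frac{1-2\gamma}{1-\gamma}\le\frac1{1+\gamma}. \tag{6}$$

**Feasibility.** Let $j\in U_v$ be a winner. Then $x_j>0$, so some sample has $Y_j\ge1$, and the unit vector $e_j$ is feasible.

All variables of $U_{N[v]}$ are fixed, and $j$ is the only winner among them. A simultaneous second winner is excluded by steps 1 and 2. An earlier or later one is excluded because fixed variables are never nominated.

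So $w$ agrees with $e_j$ on every row containing $j$. On a row without winners, $w\le y$ by (6). Thus $w\in P^{LP}$.

**The inequality (5).** Variables that are not live keep their values. Here we use that a nominating block is untouched, and so is not adjacent to an inner block.

If $j\in F$ lies in a light block, it wins with probability at least
$$3w_j(1-3\Delta\eta)\ge(1+\gamma)w_j.$$

Any other live variable $j\in U_v$ stays outside $Z$ with probability $\sigma_v$, independently of step 5. In that event $w'_j\ge\alpha'_vy'_j$, where $\alpha'_v=\alpha_v/\sigma_v$. Therefore
$$\mathbb Ew'_j\ge\sigma_v\alpha'_v\,\mathbb Ey'_j\ge\alpha_vy_j=w_j.$$
If moreover $j\in F$, then its block was requested. In the same event we then have $w'_j=y'_j\ge(1+\gamma)\alpha'_vy'_j$ by (6), so $\mathbb Ew'_j\ge(1+\gamma)w_j$. This proves (5).

By Lemma 14, the initial point lies in $\mathcal S^t$. It is at least $(1-2\gamma)(1-\delta)x\ge(1-\epsilon)x$. Since $\mathcal S^t$ is closed downwards, Theorem 4 follows. ∎

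#### 4.3.2 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Let $U$ be a set of variables. Deleting the other variables from every row gives a system implied by $P^{LP}$. Its integer hull is the projection of $P^I$ onto $U$. By sequential convexification [2], this hull is obtained in $|U|$ rounds of lift-and-project cuts, all supported on $U$. This proves the first inequality and the last statement. The second inequality is Theorem 4. ∎

*Proof of Corollary 6.* Make each first stage variable a block. For each second stage variable, put its copies from all scenarios into one block. The resulting graph has maximum degree at most $\Delta$. By Theorem 4, it suffices to show that the stated cuts imply those of $P^{[k]}$.

Fix at most $k$ blocks and set all other variables to zero. Let $B$ be the set of feasible first stage vectors, so $|B|\le2^k$. Let $Q^i(a)$ be the convex hull of the feasible second stage vectors of scenario $i$, given $a\in B$.

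For a point $(x,y^1,y^2,\dots)$, let $K_i$ be the set of distributions $\nu$ on $B$ that have mean $x$ and satisfy
$$y^i\in\sum_{a\in B}\nu(a)\,Q^i(a).$$
Given $a$, the scenarios can be completed independently. So the point lies in the integer hull exactly when all the sets $K_i$ intersect.

These sets are convex and lie in an affine space of dimension at most $2^k-1$. If the point satisfies the stated cuts, then any $2^k$ of them intersect. Helly's theorem completes the proof. ∎

#### 4.3.3 Proof of Theorem 7

**Part 1.** By the existence of cubic expanders [14], there are an integer $B$ and cubic graphs of arbitrarily large order $N$ in which every set $S$ with $|S|\le N/2$ has at least $|S|/B$ outgoing edges.

A *label* of a vertex assigns integers in $[-B,B]$, with sum 1, to its three edges. Labels of adjacent vertices are *compatible* if their values on the common edge sum to zero.

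By the max-flow min-cut theorem, each set $S$ with $|S|\le N/2$ has a compatible labeling: send one unit from each of its vertices to the outside, with edge capacities $B$. Conversely, summing a compatible labeling of any set $S$ gives $|S|\le3B(N-|S|)$. So at least $N/(3B+1)$ vertices lie outside $S$.

Identify the labels at each vertex with $\mathbb Z_Q$, where $Q$ depends only on $B$. Introduce binary variables $x_{v,a}$ and $x'_{v,a}$ for $a\in\mathbb Z_Q$. Maximize their sum subject to
$$\sum_ax_{v,a}\le1,\qquad\sum_ax'_{v,a}\le1,\qquad x_{u,a}+x'_{u,a'}+x_{v,b}+x'_{v,b'}\le3.$$
The last row is imposed whenever $uv$ is an edge and the labels $a+a'$ and $b+b'$ are incompatible. The interaction graph has maximum degree at most $8Q$.

Let $|S|\le N/2$ and fix a compatible labeling of $S$. At each vertex of $S$, choose $a$ uniformly and choose $a'$ so that $a+a'$ is the label. This gives a random feasible solution in which every variable at $S$ has mean $1/Q$. Hence the constant vector $1/Q$ lies in $P^{[k]}$ for $k\le N/2$, and $z^{[k]}=2N$.

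In an integer solution, the vertices with two nonzero variables are compatibly labeled. So the integer optimum is at most $2N-N/(3B+1)$. It is reached after $t=2QN$ rounds [2]. Take $c_0=1/(4Q)$ and any positive $\epsilon_0<1/(6B+2)$.

**Part 2.** Take a complete $D$-ary tree of height $h$, with a variable $x_v\ge0$ at each node. Only the root variable is integer. Let $m_v$ be the average of $x$ over the children of $v$. The rows are
$$\tfrac12x_v+m_v\le\tfrac34\ \text{ (root)},\qquad x_v+m_v\le1\ \text{ (other internal nodes)},\qquad x_v\le\tfrac12\ \text{ (leaves)}.$$
The maximum degree is at most $2D$. The objective is the sum of the left sides, where rows at depth $i$ have weight $D^{-i}$. The point $\frac12\mathbf 1$ makes all rows tight, so the LP value is $h+\frac14$.

For $x\in P^{LP}$, let $a_i$ be the average of $x_v-\frac12$ at depth $i$, and let $s_i\ge0$ be the average slack there. The objective equals $h+\frac14-\sum_is_i$, and
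$$\tfrac12a_0+a_1=-s_0,\qquad a_i+a_{i+1}=-s_i\quad(0<i<h),\qquad a_h=-s_h.$$
Thus $\sum_is_i\ge|a_0|/2$. If the root variable is at most 0 or at least 1, then $|a_0|\ge\frac12$. So $z^{\mathrm{split},1}\le h$.

Now let $|S|\le D^h/2$, and let $f\ge\frac12$ be the fraction of leaves outside $S$. Build two points as follows, one for each sign.

1. Give the leaves in $S$ the value $\frac12$, and the other leaves the value $\frac12\pm\frac1{4f}$.
2. Define the internal values by making their rows tight. All values lie in $[0,1]$, and the root receives 0 or 1.
3. Set the leaves outside $S$ to zero.

Both points are feasible, and their average is $\frac12$ on $S$. Hence $\frac12\mathbf 1\in P^{[k]}$ for $k\le D^h/2$. ∎

### 4.4 Proof for covering problems

Fix $x\in P^{[k]}$, and write $x(U)=\sum_{j\in U}x_j$. The blocks $v$ with $j\in U_v$ form a clique $K_j$, so $|K_j|\le\Delta+1$. We first show that samples can avoid a light set of integer variables at little cost.

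**Lemma 15.** *Let $Z\subseteq\mathcal L$. Let $S$ be a set of at most $k$ blocks, each with $x(Z\cap U_v)\le\eta$. There is a random vector $Y\ge0$, supported on $U_S\setminus Z$ and integral on $\mathcal L$, that always satisfies the rows of $S$ and has $\mathbb EY\le(1+\gamma)x$.*

*Proof.* Take a sample $Y^0$ for $S$. For $v\in S$, let $E_v$ be the event that $Y^0$ is nonzero somewhere on $Z\cap U_v$. These coordinates are nonnegative integers, so $\Pr[E_v]\le\eta$.

Independently, let $Y^v$ be a sample for $\{v\}$ conditioned to vanish on $Z$. The condition has probability at least $1-\eta$, so $\mathbb EY^v\le x/(1-\eta)$.

To obtain $Y$, set $Y^0$ to zero on $Z$, and add $Y^v$ for each $v$ such that $E_v$ occurs. Every row of $S$ is satisfied, and
$$\mathbb EY_j\le\Big(1+\frac{(\Delta+1)\eta}{1-\eta}\Big)x_j\le(1+\gamma)x_j.\qquad∎$$

*Proof of Theorem 8.* If $K_j$ is empty, put $g_j=0$. Otherwise fix $v(j)\in K_j$ and define
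$$g_j(H)=\begin{cases}1+\Delta\,\rho_{v(j)}(H)&\text{if $v(j)$ is untouched},\\ \text{the number of unclustered blocks of $K_j$}&\text{otherwise}.\end{cases}$$
Then $g_j\ge1$ as long as some block of $K_j$ is unclustered.

Suppose a request opens $n_j$ clusters that meet $K_j$. We claim that
$$\mathbb E\,[\,n_j+g_j(H')\,]\le g_j(H). \tag{7}$$
If $v(j)$ was not untouched, each such cluster lowers $g_j$ by at least one. If it was untouched, then
$$n_j+g_j(H')\le1+\Delta\,\rho_{v(j)}(H').$$
This is an equality when $v(j)$ stays untouched or becomes inner. When $v(j)$ becomes broken, the left side is at most $|K_j|\le\Delta+1$. So (7) follows from (4).

**States.** A state consists of a history $H$, a set $Z\subseteq\mathcal L$, and a vector $y\ge0$ that is integral on $\mathcal L$. We maintain two properties:

- $y$ satisfies the rows of every clustered block;
- $x(Z\cap U_v)\le\eta$ for every unclustered block $v$.

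Initially $H$ and $Z$ are empty and $y=0$. As before, the states of level $\ell$ are those reached by $\ell$ settling steps. The open set is $\mathcal L\setminus Z$, the weights are $a_j=x_j$, and
$$w_j=\begin{cases}y_j&\text{if } j\in Z,\\y_j+\big(\gamma+(1+\gamma)g_j(H)\big)x_j&\text{if } j\notin Z.\end{cases}$$

The rows of clustered blocks hold because $w\ge y$. For an unclustered block $v$, we have $w\ge(1+\gamma)x$ on $U_v\setminus Z$. So $w$ dominates the mean of the vector given by Lemma 15 for $\{v\}$, and the rows of $v$ hold too. Hence $w\in P^{LP}$.

**Settling $F$.** Request each unclustered block $v$ with $x((Z\cup F)\cap U_v)>\eta$. For every cluster that is opened, add to $y$ a fresh vector from Lemma 15, applied with the old set $Z$. Then add $F$ to $Z$. Both properties are preserved.

Coordinates in the old set $Z$ do not change. For every other $j$, Lemma 15 and (7) give
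$$\mathbb E\big[y'_j+(1+\gamma)g_j(H')x_j\big]\le y_j+(1+\gamma)g_j(H)x_j.$$
So $\mathbb Ew'_j\le w_j$ for $j\notin F$. For $j\in F$ we have $w'_j=y'_j$, and hence $\mathbb Ew'_j\le w_j-\gamma x_j$. This is (5).

**The request budget.** Each block is requested at most once. At the end, every requested block $v$ has $\sum_{j\in Z\cap U_v}\min\{x_j,1\}>\eta$. The same sum over all of $Z$ is at most $2t/\gamma$, and each variable lies in at most $\Delta+1$ sets $U_v$. So there are at most $2t(\Delta+1)/(\gamma\eta)\le R$ requests.

By Lemma 14, the initial point lies in $\mathcal S^t$. Since $\Delta\delta=\gamma$, it is at most $(\gamma+(1+\gamma)^2)x\le(1+\epsilon)x$. As $\mathcal S^t$ is closed upwards, the theorem follows. ∎

### 4.5 Proof for problems with an arbitrary matrix

*Proof of Theorem 9.* Write $A=A^+-A^-$, where $A^+$ and $A^-$ are the positive and negative parts. Let $\bar u=(A^+u-b)_+$. Introduce continuous variables $\bar x,\bar s$ and consider the packing system
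$$x+\bar x\le u,\qquad\bar s\le\bar u,\qquad A^+x+A^-\bar x+\bar s\le b+A^-u+\bar u,\qquad x,\bar x,\bar s\ge0. \tag{8}$$
Its right-hand sides are nonnegative. Put $\bar x_j$ in the block of $x_j$, and $\bar s_i$ in the block of $s_i$. The interaction graph is unchanged.

The map
$$\psi(x,s)=\big(x,\ u-x,\ (\bar u-s)_+\big)$$
sends the relaxation of (G) into that of (8), and feasible points to feasible points. Its coordinates are convex functions.

Let $(x,s)\in P^{[Ct]}$. On any $Ct$ blocks, this point is the mean of a random feasible point of (G). By Jensen's inequality, $\psi(x,s)$ is dominated on those blocks by the mean of a random feasible point of (8). So $\psi(x,s)$ lies in the $Ct$-sparse closure of (8). By Theorem 4, $(1-\epsilon)\psi(x,s)$ lies in the $t$-th split closure of (8).

In the other direction, direct substitution shows that the affine map
$$\varphi(x,\bar x,\bar s)=\big(x,\ \bar u-\bar s+A^-(u-x-\bar x)\big)$$
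sends the relaxation of (8) into that of (G). By Observation 13, the point $(x',s')=\varphi\big((1-\epsilon)\psi(x,s)\big)$ lies in the $t$-th split closure of (G).

We have $x'=(1-\epsilon)x$. Since $s\ge(Ax-b)_+$, we also have $(\bar u-s)_+\le r$, and therefore
$$s'=\bar u-(1-\epsilon)(\bar u-s)_++\epsilon A^-u\le s+2\epsilon r.$$
It follows that
$$z^{\mathrm{split},t}\le c^Tx'+d^Ts'\le c^Tx+d^Ts+\epsilon\Big(\sum_j|c_j|u_j+2\,d^Tr\Big).$$
Minimizing over $(x,s)\in P^{[Ct]}$ completes the proof. ∎

## References

[1] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing* 2, 2006.

[2] E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming* 58, 1993.

[3] E. Balas, A. Saxena. Optimizing over the split closure. *Mathematical Programming* 113, 2008.

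[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[5] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro. Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031.

[6] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing* 2, 2006.

[7] V. Chvátal, W. Cook, M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications* 114/115, 1989.

[8] W. Cook, R. Kannan, A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47, 1990.

[9] S. S. Dey, M. Molinaro. Theoretical challenges towards cutting-plane selection. arXiv:1805.02782.

[10] S. S. Dey, M. Molinaro, Q. Wang. How good are sparse cutting-planes? arXiv:1405.1789.

[11] S. S. Dey, M. Molinaro, Q. Wang. Analysis of sparse cutting-planes for sparse MILPs with applications to stochastic MILPs. arXiv:1601.00198.

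[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.

[13] R. Fukasawa, L. Poirrier, S. Yang. Split cuts from sparse disjunctions. *Mathematical Programming Computation* 12, 2020.

[14] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.

[15] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.

[16] L. Poirrier, J. Yu. On the depth of cutting planes. arXiv:1903.05304.

[17] G. Schoenebeck, L. Trevisan, M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut. *STOC*, 2007.

[18] M. Singh, K. Talwar. Improving integrality gaps via Chvátal–Gomory rounding. *APPROX*, 2010.
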